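# Joint Information and Mechanism Design for Networks of Fast FIFO Queues: A Tight Revenue Bound in Terms of Route Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an information designer who sells route recommendations in a network of exponential FIFO queues from which he cannot exclude anyone. Users have finitely many private types, each consisting of a value and a delay sensitivity. Their delay cost grows as the $\alpha$-th power of the sojourn time, $\alpha\ge1$. They know only the steady state and take the traffic as given when they deviate. We determine the supremum of the revenue per user over all arrival rates, all networks with at most $d$ queues per route, and all stationary history-dependent mechanisms, in the limit of short service times. It is the value of a static screening problem in which one inequality replaces the queueing dynamics. When access is free, allowing users to disobey changes this problem only by forbidding subsidies. With free access and a common delay sensitivity, the supremum is exactly $1-d^{-\alpha}$ times the revenue of a monopolist who can exclude users and serves them without delay. It is approached by policies that manufacture travelling waves of congestion.

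## I. Introduction

Information about congestion is often held by a party that does not control the congested resource. A navigation service can charge for its advice, but it cannot close a road to those who decline to pay. How much such a party can earn is a question of both mechanism design and information design.

In mechanism design, a seller uses allocations and taxes to screen privately informed buyers [2], [3]. His revenue rests on his ability to withhold the good. This remains true when the buyers wait in a queue [4].

In information design, a sender influences actions by choosing what to disclose [5]. If he sells the information [6], [7], his revenue is limited by what a buyer could achieve uninformed. In a queue, this outside option depends on the recommendations given to everybody else.

Heydaribeni and Anastasopoulos [1] combined the two approaches for one queue and two user types. Their designer elicits types and sells recommendations, and a user may bypass him and join the same queue. In one of their numerical solutions the backlog has two well-separated modes. This suggests that a designer may profit by creating the uncertainty that he is paid to resolve.

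In this paper, we ask how far this can go in a network, and whether information can be worth as much as ownership. We keep the steady-state setting of [1], with delay costs proportional to the $\alpha$-th power of the sojourn time and any finite distribution of values and delay sensitivities. We take the supremum of the revenue per user over arrival rates and networks with at most $d$ queues per route, and let service times tend to zero. The results are as follows.

- The supremum is the value of an explicit static problem. Its only queueing constraint is that an uninformed trip costs at most $d^\alpha$ times the average recommended trip. When recommendations must be followed, series-parallel networks approach this value.
- When access is free and users may disobey, the supremum is the value of the same problem with nonnegative taxes. It is zero for $d=1$. For $d\ge2$ it is approached on networks with cyclic routes.
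- When access is free and only values are private, the supremum is the fraction $1-d^{-\alpha}$ of monopoly revenue. For the two-type population of [1], it is the entire monopoly revenue as soon as $d=2$.

Signaling in a single queue is studied in [8], [9], and costly inspection of a single queue in [10], [11]. Public signals about exogenous travel times in parallel queues are studied in [12]. In static nonatomic congestion games without exogenous uncertainty, every coarse correlated equilibrium is a mixture of Wardrop equilibria [13], so a recommendation is worth nothing to its recipient. Our results show that this conclusion survives for voluntary advice about fast parallel queues and can fail once routes have two queues.

The closest work is [1], from which we take the timing and the endogenous outside option. Several tools come from elsewhere. The union bound along a route in Theorem 2 is familiar from stochastic network calculus [14]. Delaying a packet with timed cross traffic is a standard device in adversarial queueing and worst-case FIFO analysis [15], [16]. Here the cross traffic consists of paying users whose own delays and incentives must be accounted for. The link between obedience and nonnegative payments appears in the static model of [7], and our stability proof adapts the Lyapunov function for rings in [17]. To our knowledge, the revenue characterization and the matching mechanisms are new.

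Section II describes the model and Section III the objectives. Section IV bounds the outside option. Section V contains the main theorem, and Section VI gives closed forms. Section VII evaluates an example and Section VIII concludes. The proofs are in the Appendix.

## II. Model

We consider finitely many single-server FIFO queues with unlimited room. When nonempty, queue $e$ completes a service at each tick of an independent Poisson clock of rate $\nu_e$. A *route* $r$ is a nonempty sequence of distinct queues with a fixed cost $\tau_r\ge0$, such as the cost of a detour. A *network* is a finite set of routes. Its *depth* is the largest number of queues on a route.

Users arrive in a Poisson process of rate $\lambda$. Each independently has a private type $i$ from a finite set, with probability $P_i>0$. Type $i$ has value $R_i>0$ and delay sensitivity $c_i>0$, and the pairs $(R_i,c_i)$ are distinct. Fix $\alpha\ge1$. A user who enters route $r$ must complete it. If this takes time $T$, her *burden* is $\tau_r+T^\alpha$ and her utility before payments is
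$$R_i-c_i(\tau_r+T^\alpha).$$
Leaving gives zero. An arriving user (she) interacts with the designer (he) as follows.

- She decides whether to participate. If she declines, she either leaves or takes a route of her choice at an exogenous price $p\ge0$.
- If she participates, she reports a type $m$ and pays a tax $t(m)$, which includes any access price.
- If her arrival time is $u$, she receives a recommendation $S\sim\sigma_u(\cdot|m)$. This is either a route or $0$, meaning "leave".

The policy $\sigma_u$ may depend on the whole past and on private randomization, but not on future arrivals or clock ticks. We require the system, with all users truthful and obedient, to be in a stationary regime with finite backlogs. Users know its law. They observe neither the state nor the phase of any cycle that the designer runs.

Let $X_e(u)$ be the backlog of queue $e$, and let $V_e(u)$ be the time needed to serve the users present there at time $u$. By FIFO, $u+V_e(u)$ is nondecreasing.

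A user who bypasses or disobeys the designer takes the traffic as given. In particular, he cannot detect her and retaliate. Formally, she is a *test user*. If she enters $r=(e_1,\dots,e_n)$ at time $w_0$, she leaves $e_k$ at
$$w_k=w_{k-1}+V_{e_k}(w_{k-1})+\xi_k,$$
where the $\xi_k$ are her own independent service times. We write $T_r(w_0)=w_n-w_0$. The burden of the best uninformed trip is
$$G=\min_r\ \mathbb E[\tau_r+T_r(0)^\alpha].$$

With one queue of rate $N$, no fixed cost and $R_i=c_i=i$, the utility is the $i\,v(x)$ of [1], with $v(x)=1-\mathbb E[T^\alpha|x]$. For $\alpha=2$ this is $v(x)=1-(x+1)(x+2)/N^2$, essentially their numerical example when $N=50$. Short service times thus mean that users tolerate many services ahead of them.

## III. Mechanism Objectives

For an arriving user who reports $m$ and obeys, define
$$a(m)=\mathbb P(S\ne0\,|\,m),\qquad W(m)=\mathbb E[(\tau_S+T^\alpha)\mathbf 1\{S\ne0\}\,|\,m].$$
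A truthful user of type $i$ obtains $U_i=R_ia(i)-c_iW(i)-t(i)$. We consider the following properties.

- **IR:** $U_i\ge(R_i-c_iG-p)^+$ for all $i$.
- **IC:** $U_i\ge R_ia(m)-c_iW(m)-t(m)$ for all $i,m$. This is a Bayesian requirement, evaluated when the other users are truthful.
- **Obedience** (for $p=0$): taxes are nonnegative, and no type $i$ obtains more than $U_i$ by making some report and then, depending on the recommendation, obeying, leaving or taking another route.

In the last property, replacing a recommendation $r'$ (possibly $0$) by a route $r\neq r'$ contributes the expected burden
$$B(m,r',r)=\mathbb E\big[\sigma_0(r'|m)\,(\tau_r+T_r(0)^\alpha)\big].$$
Nonnegativity loses nothing when users can ignore advice. Any user could collect a subsidy and then take her outside option, so the designer may raise all taxes until the smallest is zero.

A mechanism is *binding* if it satisfies IR and IC. As in [1], its recommendations have to be followed. It is *voluntary* if it also satisfies obedience. The designer maximizes the revenue per arriving user, $\sum_iP_it(i)$.

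Let $\mathrm{Rev}(d,s)$ be the supremum of this revenue over all arrival rates, all networks of depth at most $d$ with $1/\nu_e\le s$ for every $e$, and all binding mechanisms. Define $\mathrm{Rev}^+(d,s)$ in the same way for voluntary mechanisms.

## IV. Outside Option

The designer wants $G$ to be large, but he can create congestion only with his own customers. In this section we quantify that restriction. Let $f_e$ be the rate of users through queue $e$, and let $Y_e$ be the time that a typical one of them spends there.

**Lemma 1.** *For every policy, $f_e\le\nu_e$, and for all $z\ge0$,*
$$\nu_e\,\mathbb P(V_e>z)=f_e\,\mathbb P(Y_e>z).$$

At one queue, therefore, an outsider never finds more work in distribution than the customers endure. Along a route she can do worse, because her arrival time at a later queue depends on the earlier ones.

**Theorem 2.** *Suppose the depth is at most $d$ and all mean service times are at most $s$. For any policy, let $A=\sum_iP_ia(i)$ and $\bar W=\sum_iP_iW(i)$. Then*
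$$(GA)^{1/\alpha}\le d\,\bar W^{1/\alpha}+d\,s\,\Gamma(\alpha+1)^{1/\alpha}. \tag{1}$$

## V. Information Design Problem

Dropping the last term of (1) leads to a static problem in the variables $G\ge0$, $a_i\in[0,1]$, $W_i\ge0$ and $t_i\in\mathbb R$:
$$\Phi_d=\sup\ \sum_iP_it_i \tag{2a}$$
subject to
$$R_ia_i-c_iW_i-t_i\ge R_ia_m-c_iW_m-t_m\quad\forall i,m, \tag{2b}$$
$$R_ia_i-c_iW_i-t_i\ge(R_i-c_iG-p)^+\quad\forall i, \tag{2c}$$
$$G\sum_iP_ia_i\le d^\alpha\sum_iP_iW_i. \tag{2d}$$
For fixed $G$ this is a linear program. When $p=0$, let $\Phi_d^+$ be the value under the additional constraints $t_i\ge0$.

Two families of networks turn out to be extremal. Each consists of $K$ disjoint blocks of $d$ queues, all with the same service rate.

- In a *line* block, the routes are $(j,j+1,\dots,d)$ for $1\le j\le d$, and those with $j>1$ have a positive fixed cost. This is a highway with on-ramps. The routes of the whole network are all the origin–destination paths of a series-parallel graph.
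- In a *ring* block, the routes are the $d$ cyclic shifts of $(1,\dots,d)$, with no fixed costs. A user tours all stations and chooses where to start.

**Theorem 3.** *For every finite type distribution, $\alpha\ge1$ and $d\ge1$, the following hold.*

*(a) For every $p\ge0$, $\ \lim_{s\downarrow0}\mathrm{Rev}(d,s)=\Phi_d$. Networks of line blocks approach this value.*

*(b) For $p=0$, $\ \lim_{s\downarrow0}\mathrm{Rev}^+(d,s)=\Phi_d^+$. We have $\Phi_1^+=0$, and for $d\ge2$ networks of ring blocks approach $\Phi_d^+$.*

The idea behind the lower bounds is a travelling wave. The designer sends a batch carrying $D$ units of work into queue 1. Just before it drains, he sends another batch into queue 2, then one into queue 3, and so on. A batch member waits once, for a time roughly uniform on $[0,D]$, and then travels ahead of the wave. An uninformed user who catches up with the wave is stopped at every remaining queue, so her delay is roughly uniform on $[0,dD]$. The two $\alpha$-th moments differ by the factor $d^\alpha$ in (2d).

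We make the waves long and rare and keep their location secret. The designer controls $W_i$ through the composition of the batches, and $a_i$ through admissions between waves. He never needs to observe a queue. The information he sells is his own schedule.

## VI. Structural Properties

We now solve (2) in two cases with free access. Consider a seller of one item who faces a buyer with value $R_i$ with probability $P_i$. Let $\Pi(z)$ be his largest revenue from an IC and IR mechanism that sells with overall probability at most $z$. Without this cap, a posted price is optimal among all randomized mechanisms [2], [3]. Thus the monopoly revenue is
$$\Pi=\Pi(1)=\max_\pi\ \pi\,\mathbb P(R\ge\pi).$$

**Theorem 4.** *Let $p=0$.*

*(a) (Private values.) If all $c_i$ are equal, then*
$$\Phi_d=\Phi_d^+=(1-d^{-\alpha})\,\Pi.$$

*(b) (Proportional types, as in [1].) If $R_i=c_i$ for all $i$, then $\Phi_d^+$ equals $\Pi(z)$ at $z=1-d^{-\alpha}$. In particular, $\Phi_d^+=\Pi$ if some monopoly price excludes at least a fraction $d^{-\alpha}$ of the users.*

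In case (a), the designer serves the monopolist's customers at the monopolist's total price, but a share $d^{-\alpha}$ of that price must be paid in delay. In case (b), he shifts the delay to the low types, and the cost appears as a share $d^{-\alpha}$ of the market. If a monopolist would have excluded that many users anyway, the designer loses nothing.

## VII. Numerical Example

Take two equally likely types with $R_i=i\in\{1,2\}$ and $p=0$, so that $\Pi=1$. The table gives the exact limiting suprema of revenue per user.

| Users and mechanism | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| Common $c$, $\alpha=1$, either kind | 0 | 1/2 | 2/3 | 0.9 |
| Common $c$, $\alpha=2$, either kind | 0 | 3/4 | 8/9 | 0.99 |
| $c_i=i$, voluntary | 0 | 1 | 1 | 1 |
| $c_i=i$, binding | 1/2 | 1 | 1 | 1 |

The first three rows follow from Theorem 4, and the last is verified in Appendix E. The last two rows describe the population of [1]. With one queue per route, all of the limiting revenue depends on the obligation to follow the recommendation. With two, that obligation is unnecessary.

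## VIII. Conclusion

We determined the largest revenue per user available from selling recommendations in fast FIFO networks of a given depth. The queueing dynamics impose one constraint, and manufactured waves of congestion make it tight.

The result is a supremum over networks, and it concerns the truthful equilibrium. Our constructions use long, rare jams that users can neither foresee nor abandon. The optimal revenue of a fixed network remains open, as does the voluntary supremum when the routes are all the paths of an acyclic road network.

## Appendix

### A. Proof of Lemma 1

Let $\pi_e(x)$ be the probability that a user reaching $e$ finds $x$ others there. The numbers of transitions $x\to x+1$ and $x+1\to x$ in any interval differ by at most one. By stationarity,
$$f_e\pi_e(x)=\nu_e\mathbb P(X_e=x+1).$$
Summing over $x$ gives $f_e\le\nu_e$. Future ticks are independent of the past. Hence both $V_e$ given $X_e=x+1$ and the sojourn of a user who finds $x$ others are Erlang$(x+1,\nu_e)$. Multiplying by the Erlang tail at $z$ and summing proves the identity. ∎

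### B. Proof of Theorem 2

We may assume $A>0$ and $\bar W<\infty$. Fix a route $r=(e_1,\dots,e_n)$ with positive flow $f_r$, and put $Q_r=T_r(0)-\sum_k\xi_k$. Condition on the $\xi_k$, fix $z>0$, and define the deadlines
$$\hat w_k=kz/n+\xi_1+\dots+\xi_k,\qquad \hat w_0=0.$$
Suppose $V_{e_k}(\hat w_{k-1})\le z/n$ for every $k$. Since $u+V_e(u)$ is nondecreasing, induction gives $w_k\le\hat w_k$, and so $Q_r\le z$. The deadlines are independent of the stationary system. Therefore
$$\mathbb P(Q_r>z)\le\sum_{e\in r}\mathbb P(V_e>z/n).$$
Integrating against $\alpha z^{\alpha-1}dz$ and using Lemma 1 gives $\mathbb EQ_r^\alpha\le d^\alpha\sum_{e\in r}\mathbb EY_e^\alpha$. Thus
$$\sum_rf_r(\tau_r+\mathbb EQ_r^\alpha)\le d^\alpha\Big(\sum_rf_r\tau_r+\sum_ef_e\mathbb EY_e^\alpha\Big)\le d^\alpha\lambda\bar W.$$
The last step holds because each user's sojourn times satisfy $\sum_eY_e^\alpha\le(\sum_eY_e)^\alpha$.

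Since $\sum_rf_r=\lambda A$, some route has $\tau_r+\mathbb EQ_r^\alpha\le d^\alpha\bar W/A$. By Minkowski's inequality,
$$G^{1/\alpha}\le(\tau_r+\mathbb EQ_r^\alpha)^{1/\alpha}+\sum_k\|\xi_k\|_\alpha .$$
Now use $\|\xi_k\|_\alpha\le s\,\Gamma(\alpha+1)^{1/\alpha}$ and multiply by $A^{1/\alpha}\le1$. ∎

### C. Proof of Theorem 3: upper bounds and depth one

Let $\bar g=\max_iR_i/c_i$. Replacing $G$ by $\min(G,\bar g)$ preserves IR, (1) and (2). The point $G=\bar g$, $a=W=t=0$ shows that both static values are nonnegative.

Take any sequence of mechanisms with nonnegative revenue and $s\to0$, and truncate $G$ at $\bar g$. IR gives $t(i)+c_iW(i)\le R_i$. So the taxes are bounded above, and by nonnegative revenue also below. The $W(i)$ are then bounded too. By Theorem 2, every limit point of $(G,a,W,t)$ is feasible in (2), and it has $t\ge0$ if the mechanisms are voluntary. This proves both upper bounds.

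For $p=0$, (2c) and $(R_i-c_iG)^+\ge a_i(R_i-c_iG)$ give
$$t_i\le c_i(a_iG-W_i), \tag{3}$$
strictly if (2c) is strict. If $d=1$ and $t\ge0$, the numbers $a_iG-W_i$ are nonnegative, and their mean is nonpositive by (2d). Hence $\Phi_1^+=0$. Zero revenue is attained on a single route with fixed cost $\bar g$, by telling everyone to leave at no charge. ∎

### D. Proof of Theorem 3: lower bounds

We treat the binding case on lines together with the voluntary case on rings, where $d\ge2$ and $p=0$.

**Lemma 5.** *The static value can be approached by feasible points with $G>0$, $a_i>0$ and $W_i>0$, at which (2b) for $m\ne i$, (2c) and (2d) are all strict.*

*Proof.* Start from a nearly optimal point. For fixed $G$, mixtures of feasible points are feasible. We first make (2d) strict.

In the binding case, mix in a small weight of the point $a_i=0$, $W_i=1$, $t_i=-L$, with $L$ large. Then raise $G$ slightly, so that $G>0$.

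In the voluntary case, for $0<G\le\bar g$, the point
$$a_i=\mathbf 1\{R_i\ge c_iG\},\qquad W_i=a_iG,\qquad t_i=0$$
is feasible, and satisfies (2d) strictly because $d\ge2$. Truncate the starting $G$ at $\bar g$ and mix in a small weight of this point. If the starting point has $G=0$, its revenue is zero by (3), and we replace it by this point with $G=\bar g$.

Finally, take $L$ larger than all $R_i$ and $c_i$, and consider
$$a_i=1-\eta(L-R_i),\qquad W_i=\eta(L-c_i),\qquad t_i=\tfrac\eta2(R_i^2+c_i^2).$$
Here type $i$ loses $\frac\eta2[(R_i-R_m)^2+(c_i-c_m)^2]>0$ by reporting $m\ne i$. Her utility tends to $R_i$ as $\eta\downarrow0$, so (2c) is strict for small $\eta$. Mix in this point with a weight small enough to keep (2d) strict. ∎

Fix such a target point $(G,a_i,W_i,t_i)$. In the rest of this subsection $G$ denotes the target value, and
$$A=\sum_iP_ia_i,\qquad \bar W=\sum_iP_iW_i,\qquad G^*=d^\alpha\bar W/A>G.$$
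Fix $G_1\in(G,G^*)$. The taxes are $t(m)=t_m$.

**The policy.** Use $K$ blocks with service rate $\nu$. On lines, give the routes with $j>1$ the fixed cost $G$. Call a route *full* if it has $d$ queues. Let $M=d$ on lines, and let $M\ge4$ be a large multiple of $d$ on rings. We will choose $M$, then a small $\delta>0$, and then large $K$, $D$ and $\nu$, in this order. Set
$$\Lambda=\frac{K-1}{A},\qquad \lambda=\Lambda\nu,\qquad H=\frac{MD^{\alpha+1}}{(\alpha+1)\Lambda\bar W},\qquad b_m=\frac{W_m}{\delta\Lambda\bar W}.$$
Let $\gamma_m=0$ on lines and $\gamma_m=W_m/G$ on rings. In both cases $\gamma_m<a_m$, on rings by (3). We may assume $5\delta Md<1$, $b_m+\gamma_m\le1$ and $H>(M+2d+1)D$. Put
$$D'=(1-2\delta)D,\qquad \ell_k=(k-1)D',\qquad u_k=\ell_k+\delta D\qquad(1\le k\le M+1).$$

Time is divided into cycles of length $H$. Independently in each cycle, the designer draws a uniformly random *target block*. In that block, let $e_k$ be queue $k$ on lines. On rings, let $e_1$ be uniformly random and let $e_{k+1}$ follow $e_k$ cyclically. With time measured from the start of the cycle, a user who reports $m$ is treated as follows.

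- *Wave phase, $[0,MD)$.* With probability $\gamma_m$, she is sent to a uniformly random full route outside the target block. During $[\ell_k,u_k)$, $k\le M$, with a further probability $b_m$, she joins *batch $k$* and is sent to the route starting at $e_k$. Otherwise she is told to leave.
- *Quiet phase, $[MD,H)$.* With probability $a_m$, she is sent to a uniformly random full route. Otherwise she is told to leave.

The time origin is placed uniformly within a cycle. A user who reports $m$ then joins a batch with probability
$$M\delta Db_m/H=(\alpha+1)W_m/D^\alpha. \tag{4}$$

Given the designer's draws, entries to a block are Poisson with an intensity that we write as $\nu\beta(w)$. In the quiet phase, $\beta=1-1/K$. In the wave phase, $\beta\le1$ outside the target block. Inside it, $\beta=1/\delta$ during batches and $\beta=0$ otherwise.

Define $\psi(w)=\max_{0\le u\le w}\int_u^w(\beta-1)$. It vanishes except in the target block during the wave phase. There $\psi\le2D$, and
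$$\psi(\ell_k+x\delta D)=2\delta(k-1)D+x(1-\delta)D,\qquad 0\le x\le1,\ k\le M. \tag{5}$$

Below, errors $o(\cdot)$ in random quantities are in probability as $\nu\to\infty$, uniformly over a cycle, with the other parameters fixed.

**Lemma 6.** *For large $\nu$, the policy has a stationary regime. As $\nu\to\infty$, every moment of $X_e/\nu$ stays bounded, and $X_e(w)\le\nu\psi(w)+o(\nu)$.*

*Proof.* Fix a block and read its queue indices modulo $d$. Let $y_e$ count the users in the block who still need service at $e$, and let $y=\max_ey_e$. Then $X_e\le y\le\sum_{e'}X_{e'}$. A user who needs $e$ and is not at $e$ still needs $e-1$. Hence
$$X_e=0\ \Longrightarrow\ y_e\le y_{e-1}. \tag{6}$$

Let $h=\nu^{-1/8}$. Call a cycle *good* if, on each of its subintervals, every clock count and every block's entry count is within $\nu h^2$ of its mean given the draws. By Doob's inequality, a cycle is good with probability tending to one. Split a good cycle into windows of length $h$, the last possibly shorter, and consider a window starting at $u$.

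If $y(u)\le2d\nu h$, then $y=O(\nu h)$ throughout the window. Otherwise some queue $e_0$ holds more than $2\nu h$ users and stays nonempty throughout it. In this case let $Z$ count entries to the block and put $F(w)=y(u)+Z(u,w]-\nu(w-u)$. We claim that within the window
$$y_{e_0+j}(w)\le F(w)+(j+1)\nu h^2,\qquad 0\le j<d.$$
While $e$ is nonempty, $y_e$ rises by at most one per entry and falls by one per tick of its clock. This proves the claim if $e=e_0+j$ has been nonempty since $u$. Otherwise $j\ge1$. Let $w'$ be a time just before the current busy period of $e$ began, or $w'=w$ if $e$ is empty. Apply (6) and the claim for $j-1$ at $w'$, and count entries and ticks on $(w',w]$. This completes the induction.

In the second case we therefore have $y(w)\le y(u)+\nu\int_u^w(\beta-1)+(d+1)\nu h^2$. Chain these bounds back to the last window of the first kind, or to time $0$. There are $O(1/h)$ windows, so for a constant $C$ independent of $\nu$,
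$$\frac{y(w)}\nu\le\max\Big\{\frac{y(0)}\nu+\int_0^w(\beta-1),\ \psi(w)\Big\}+Ch. \tag{7}$$

We have $\psi(H)=0$ and $\int_0^H(\beta-1)\le-2\kappa$, where $\kappa=(H-MD)/(2K)>0$. Let $L_n=(y(nH)/\nu-Ch)^+$. Once $Ch\le\kappa$, (7) gives
$$L_{n+1}\le(L_n+\zeta_n)^+.$$
Here $\zeta_n=-\kappa$ in a good cycle, and otherwise $\zeta_n$ is the number of entries in the cycle divided by $\nu$. The $\zeta_n$ are i.i.d. For each $\theta>0$, Cauchy–Schwarz gives $\mathbb Ee^{\theta\zeta_n}\to e^{-\theta\kappa}<1$.

Kingman's inequality [18] states that a random walk reflected at zero, started at zero, with $\mathbb Ee^{\theta\zeta}\le1$, exceeds $z$ at any given step with probability at most $e^{-\theta z}$. So, starting from the empty network and for large $\nu$, we have $\mathbb P(L_n>z)\le e^{-\theta z}$ for all $n$ and all blocks.

The network state at cycle starts is a countable Markov chain, and only finitely many states have backlogs below a given bound. The averages of its laws are thus tight. Any limit point is invariant and obeys the same tail bounds. Since $\theta$ is arbitrary, in this regime $y(0)/\nu\to0$ in probability, with bounded moments. Now (7) gives the backlog bound. The moment bound follows because $y(w)$ is at most $y(0)$ plus the entries in the cycle. ∎

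For a full route $r$, let $E_r$ be the event that time $0$ lies in a wave phase whose target block contains $r$. Put $J_r=\mathbb E[T_r(0)^\alpha\mathbf 1_{E_r}]$. Let $n_0=1$ on lines and $n_0=M/d-1$ on rings.

**Lemma 7.** *The policy has the following properties.*

*(i) $|a(m)-a_m|\le MD/H$ and $\limsup_\nu|W(m)-W_m|\le C'(\delta+D^{-\alpha})$, where $C'$ does not depend on $\delta$, $K$ or $D$.*

*(ii) With probability tending to one, for every $k\le M$, a test user who reaches $e_k$ at or after $u_k$ leaves it after $u_{k+1}$.*

*(iii) $\liminf_\nu J_r\ge\frac{n_0d}M(1-2\delta)^{\alpha+1}(1-\frac1K)\,G^*$.*

*Proof.* By Lemma 6 and the uniform law of large numbers for the clocks, $V_e(w)=X_e(w)/\nu+o(1)$. Counting entries and ticks during batch $k$ gives
$$X_{e_k}(\ell_k+x\delta D)\ge\nu x(1-\delta)D-o(\nu),\qquad 0\le x\le 1. \tag{8}$$

(i) The bound on $a(m)$ holds because the wave phase occupies a fraction $MD/H$ of the time.

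A user outside the batches enters a block in which $\psi=0$ for the rest of the cycle. Her sojourn is therefore $o(1)$, apart from a vanishing fraction of users at the very end of the cycle.

Consider a member of batch $k$ arriving at $\ell_k+x\delta D$. Whatever her report, $x$ is uniform on $[0,1]$. By (8) and $\psi\le2D$,
$$x(1-\delta)D-o(1)\le T\le2dD+o(1).$$
During $[\ell_k,\ell_{k+1}]$, a queue $e\ne e_k$ of the target block receives users only from queue $e-1$, whose clock has the same rate. Count ticks from $\ell_k$ or from the last time $e$ was empty, whichever is later. On this interval we obtain
$$X_e(w)\le X_e(\ell_k)+o(\nu)\le2\delta MD\nu+o(\nu).$$
By (5), the user spends at most $(x+2\delta M)D+o(1)$ at $e_k$. If $x<1-5\delta Md$, these bounds, applied queue by queue, show that she finishes before $\ell_{k+1}$ and that
$$T\le(x+2\delta Md)D+o(1).$$

By Lemma 1,
$$\mathbb E\sum_{e\in S}Y_e^{2\alpha}=\Lambda^{-1}\sum_e\mathbb EV_e^{2\alpha},$$
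which is bounded in $\nu$ by Lemma 6. So $T^\alpha$ is uniformly integrable, and we may take expectations in the bounds above. Every limit point of the mean of $T^\alpha$ over batch members reporting $m$ equals $D^\alpha(\frac1{\alpha+1}+O(\delta))$, with a constant depending only on $M$, $d$ and $\alpha$. Multiplying by (4) gives $W_m+O(\delta)$. Fixed costs add at most $G(\alpha+1)W_m/D^\alpha$.

(ii) By (8) with $x=1$, we have $V_{e_k}(u_k)\ge(1-\delta)D-o(1)$. This exceeds $D'=u_{k+1}-u_k$ with probability tending to one. Now use the monotonicity of $u+V_{e_k}(u)$.

(iii) Suppose $r$ is in the target block. There are at least $n_0$ indices $k\le M-d+1$, spaced $d$ apart, with $r=(e_k,\dots,e_{k+d-1})$. For each of them, applying (ii) $d$ times gives $T_r(u)\ge u_{k+d}-u$ on $[u_k,u_{k+d})$. These intervals are disjoint, have length $dD'$, and lie in the wave phase. Thus
$$\liminf_\nu J_r\ge\frac{n_0}{KH}\cdot\frac{(dD')^{\alpha+1}}{\alpha+1}.$$
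Substituting $H$ and $\Lambda$ gives the claim. ∎

**IR and IC.** Choose the parameters in the stated order, noting that $MD/H\to0$ as $D\to\infty$. By Lemma 7, we can make $(a(m),W(m))$ arbitrarily close to $(a_m,W_m)$ while $J_r\ge G_1$ for every full route. The other routes have fixed cost $G$. So every uninformed trip has expected burden at least $G$. The strict inequalities of Lemma 5 then give IR and IC exactly. Since $\nu$ can be arbitrarily large, this proves part (a).

**Obedience.** On rings there are $n=Kd$ routes. By symmetry, each is recommended after report $m$ with probability $a(m)/n$, and obeying it contributes the burden $W(m)/n$. We consider the three ways of replacing a recommendation $r'$ by a route $r$.

1. *The route $r'$ is in a different block from $r$.* On $E_r$, it is recommended with probability at least $\gamma_m/n$. So
$$nB(m,r',r)\ge\gamma_mG_1=(G_1/G)W_m>W(m).$$

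2. *The route $r'\ne r$ is in the same block.* Suppose $r'$ is recommended as part of batch $k\ge2$. The user then arrives in $[u_{k-1},u_k]$. Route $r$ does not start at $e_k$, so it visits $e_{k-1}$ just before $e_k$. On the event in Lemma 7(ii), she leaves $e_{k-1}$ after $u_k$ and $e_k$ after $u_{k+1}$, so $T_r\ge D'$. By (4),
$$nB(m,r',r)\ge(1-\tfrac1M)(1-2\delta)^\alpha(\alpha+1)W_m-o(1)>W(m),$$
because $(1-\frac1M)(\alpha+1)\ge\frac32$ and $\delta$ is small.

3. *The recommendation is $r'=0$.* Since $b_m\to0$ as $K\to\infty$,
$$B(m,0,r)\ge(1-\gamma_m-b_m)G_1\ge(1-\gamma_m)G=G-W_m.$$

By the first two cases, switching routes is worse than obeying. Any plan of type $i$ with report $m$ therefore yields at most
$$\big(R_ia(m)-c_iW(m)\big)^++\big(R_i(1-a(m))-c_i(G-W_m)\big)^+-t_m.$$
This is the maximum of four numbers. One is the payoff from obeying, which is at most $U_i$ by IC. The other three are arbitrarily close to
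$$-t_m,\qquad R_i-c_iG-t_m,\qquad R_i(1-a_m)-c_i(G-W_m)-t_m.$$
Since $t_m\ge0$ and $G-W_m\ge(1-a_m)G$, each of these is at most $(R_i-c_iG)^+$. As (2c) is strict at the target, no plan yields more than $U_i$. This proves part (b). ∎

### E. Proof of Theorem 4

For a feasible point of (2), write $A=\sum_iP_ia_i$ and $\bar W=\sum_iP_iW_i$.

(a) Let $c_i=c$ and $y_i=t_i+cW_i$. By (2b) and (2c), $(a_i,y_i)$ is an IC and IR mechanism for selling one item. Hence $\bar y=\sum_iP_iy_i\le\Pi$. By (3) and (2d), $\bar y\le cGA\le d^\alpha c\bar W$. Therefore
$$\sum_iP_it_i=\bar y-c\bar W\le(1-d^{-\alpha})\bar y\le(1-d^{-\alpha})\Pi.$$
For equality, take a monopoly price $\pi$ and set $G=\pi/c$. Give the types with $R_i\ge\pi$ the option $(a,W,t)=(1,\,Gd^{-\alpha},\,\pi(1-d^{-\alpha}))$, and give the others $(0,0,0)$. This point is feasible and has nonnegative taxes.

(b) Here $\bar g=1$, so we may assume $G\le1$. If $G=0$, the revenue is nonpositive by (3). Otherwise put
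$$q_i=a_i-W_i,\qquad x_i=(q_i-1+G)/G\le1.$$
Constraints (2b) and (2c) say that $(x_i,t_i/G)$ is IC and that $R_ix_i-t_i/G\ge0$. Nonnegative taxes force $x_i\ge0$. By (2d),
$$\sum_iP_iq_i\le A(1-Gd^{-\alpha})\le1-Gd^{-\alpha},$$
so $\sum_iP_ix_i\le z$, where $z=1-d^{-\alpha}$. The revenue is thus at most $G\,\Pi(z)\le\Pi(z)$.

Conversely, take an optimal selling mechanism $(x_i,t_i)$ with cap $z$. Its payments are nonnegative, since otherwise all of them could be raised. Then $G=1$, $a_i=1$, $W_i=1-x_i$ is feasible in (2) with the same payments. ∎

*The last row of the table.* IR for type 1 gives $t_1\le q_1$, and IC for type 2 gives $t_2\le t_1+2(q_2-q_1)$. So $t_1+t_2\le2q_2\le2$. Hence $\Phi_d\le1$, with equality for $d\ge2$ by part (b).

For $d=1$ and $0<G\le1$, the substitution above gives $x_1+x_2\le0$ and $t_1+t_2\le G(x_1+2x_2)\le1$. Equality holds at the feasible point $G=1$, $a=(1,1)$, $W=(2,0)$, $t=(-1,2)$.
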